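\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Opt}{\mathcal{O}}

\title{\bf Optimal Sample Mean Index Policies for the Multi-Armed Bandit Problem with Markovian Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study rested bandits whose arms are irreducible finite Markov chains. The player knows only the range of the rewards and a lower bound $\epsilon$ on the eigenvalue gap of a best arm. We give a sample mean index policy whose regret is an explicit multiple of $\ln n$ plus a bounded term. Among sample mean index policies that are uniformly good under this assumption, the multiple is the smallest possible on every problem. Among all uniformly good policies, it is the smallest possible in the worst case over chains with any given means. We also determine the regret of the UCB policy analyzed by Tekin and Liu, for every exploration constant. It is logarithmic above an explicit threshold, where we find it up to a bounded term, and we find its exact order at and below the threshold. In particular, their suggestion that every exploration constant gives logarithmic regret for two-state arms is false.
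\end{abstract}

\section{Introduction}

This paper concerns a player who repeatedly chooses among $K$ arms, each a finite Markov chain that moves only when it is chosen. We ask how small the regret of an index policy can be when the index of an arm depends only on its sample mean, its number of plays and the time. Rewards lie in $[0,1]$. Arm $i$ has stationary mean $\mu^i$, the largest mean is $\mu^*$, and $\Delta^i=\mu^*-\mu^i$.

For iid rewards, Lai and Robbins \cite{lai} showed that the regret after $n$ plays must grow like $\ln n$, and found the best constant. Agrawal \cite{agrawal} built sample mean indices from large deviation rate functions, and KL-UCB \cite{garivier} is of this type. The simpler UCB policy \cite{auer} adds $\sqrt{L\ln t/s}$ to the mean of $s$ samples at time $t$. Its regret can be polynomial if $L$ is too small \cite{audibert,salomon}.

For Markovian rewards, the optimal constant is attained in \cite{anantharam,moulos2} when the transition matrices belong to a known one-parameter family. Roy et al.\ \cite{roy} estimate transition probabilities on a known state space, without a matching lower bound. Tekin and Liu \cite{tekin} use sample means only. For reversible aperiodic arms with at most $S_{\max}$ states, rewards at most $r_{\max}$ and eigenvalue gaps at least $\epsilon$, they prove that UCB has regret
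\begin{equation}\label{old}
R(n)\le 4L\sum_{i:\Delta^i>0}\frac{\ln n}{\Delta^i}+O(1)
\end{equation}
provided that $L\ge 90S_{\max}^2r_{\max}^2/\epsilon$. Other sufficient conditions for logarithmic regret appear in \cite{tekin2,moulos1,chen}. The weakest condition we know of in terms of the gap is due to Fan, Jiang and Sun \cite{fan}. For stationary arms, reversible or not, they obtain (\ref{old}) when $L>2L_\epsilon$, where
\[
L_\epsilon=\frac{2-\epsilon}{2\epsilon},\qquad 0<\epsilon\le1 .
\]
More recently, Hira et al.\ \cite{hira} obtained logarithmic regret with unobserved states from a bound on the bias functions. These works do not identify the best constant that knowledge of $\epsilon$ allows.

Besides \cite{tekin}, two papers are especially close to ours. Le\'on and Perron \cite{leon} showed that a two-state chain has the worst Chernoff bound among reversible chains with a given mean and gap. Our index inverts their rate function in the manner of \cite{agrawal,garivier}. The rate function is theirs; our contribution is the regret analysis and the proof of optimality. Fan and Glynn \cite{glynn} studied the tail exponent of the regret of misspecified index policies, including under Markovian rewards. They showed that early bad luck of the best arm can make the expected regret polynomial. Our exponent for UCB comes from the same mechanism. Their estimates are on the logarithmic scale, so they give neither a bounded remainder, nor the exact order, nor the behavior at the threshold.

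We prove the following results.
\begin{enumerate}
\item If one best arm has gap at least $\epsilon$, our policy has regret $\sum_{i:\Delta^i>0}\Delta^i\ln n/d_\epsilon(\mu^i,\mu^*)+O(1)$, with $d_\epsilon$ in closed form. The arms need only be irreducible. The coefficient is at least $8$ times smaller than that of \cite{fan}, and the ratio is unbounded over problems. We also give an explicit bound for every $n$.
\item No uniformly good sample mean index policy has a smaller coefficient on any problem. For every vector of means, there is a problem on which no uniformly good policy of any kind has a smaller one.
\item Each problem has a threshold $L^*$ such that UCB has regret $L\sum_{i:\Delta^i>0}\ln n/\Delta^i+O(1)$ for $L>L^*$. We find the exact order of the regret for $L\le L^*$. UCB has logarithmic regret on all problems with gap at least $\epsilon$ if and only if $L\ge L_\epsilon$.
\end{enumerate}

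Section \ref{sec:problem} sets up the model. Sections \ref{sec:policy}, \ref{sec:lower} and \ref{sec:ucb} prove the three results in turn. Section \ref{sec:disc} discusses their scope, Section \ref{sec:ex} evaluates them on an example from \cite{tekin}, and Section \ref{sec:conc} concludes.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

A \emph{problem} consists of $K\ge2$ independent arms. Arm $i$ is an irreducible Markov chain on a finite set $S^i$, with transition matrix $P^i$, stationary distribution $\pi^i$, arbitrary initial distribution $q^i$ and rewards $r^i_x\in[0,1]$. We assume that the means $\mu^i=\sum_x\pi^i_xr^i_x$ lie in $(0,1)$, which rescaling always achieves, and that they are not all equal. Let $\Opt=\{i:\mu^i=\mu^*\}$ and $\mu^\circ=\max_{i\notin\Opt}\mu^i$.

The $k$th play of arm $i$ finds it in state $X^i_k$ and pays the reward of that state. The average of its first $s$ rewards is $\bar r^i(s)$, and $T^i(n)$ is its number of plays up to time $n$. The regret $R(n)$ is $n\mu^*$ minus the expected total reward up to time $n$.

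Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi^i)$. The \emph{gap} $\epsilon^i$ is the largest $\epsilon\le1$ such that
\begin{equation}\label{gap}
\langle v,P^iv\rangle\le(1-\epsilon)\langle v,v\rangle+\epsilon\langle v,1\rangle^2\quad\text{for all real }v .
\end{equation}
Thus $\epsilon^i=\min(1,1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of the average of $P^i$ and its time reversal. Irreducibility gives $\epsilon^i>0$. For a reversible arm this is the gap of \cite{tekin}, truncated at $1$. Put $N^i=\max_xq^i_x/\pi^i_x$.

We drop the superscript when only one arm is involved. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the problem and the policy but not on time. The first lemma is the standard martingale form of \cite[Lemma 2.1]{anantharam}.

\begin{lemma}\label{lem:wald}
Let $h$ solve $h-Ph=r-\mu$, and put $H=\max h-\min h$ and $\Sigma_s=\sum_{k\le s}(r_{X_k}-\mu)$. Then $\Sigma_s$ is within $H$ of a mean zero martingale with increments bounded by $H$. Every stopping time $\sigma$ with finite mean satisfies
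\[
|E\Sigma_\sigma|\le H,\qquad E\Sigma_\sigma^2\le2H^2E\sigma .
\]
These statements hold for any real function in place of $r$. Moreover, under every policy,
\[
\Big|R(n)-\sum_i\Delta^iE[T^i(n)]\Big|\le\sum_iH^i .
\]
\end{lemma}

\begin{proof}
A solution $h$ exists by irreducibility, and
\[
\Sigma_s=\sum_{k=2}^s\big(h(X_k)-Ph(X_{k-1})\big)+h(X_1)-Ph(X_s).
\]
Optional stopping gives the two moment bounds. For the last claim, $T^i(n)$ is a stopping time for the filtration of arm $i$ enlarged by the other arms and the player's randomization. Apply the first bound to each arm and add.
\end{proof}

\begin{lemma}[\cite{leon}; Theorem 2.2 of \cite{fan} without reversibility]\label{lem:hoef}
If an arm has gap at least $\epsilon$, then $Ee^{\theta\Sigma_s}\le Ne^{sL_\epsilon\theta^2/4}$ for all real $\theta$. Hence for $a\ge0$, each of $P(\bar r(s)\ge\mu+a)$ and $P(\bar r(s)\le\mu-a)$ is at most $Ne^{-sa^2/L_\epsilon}$.
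\end{lemma}

The cited statements are for $q=\pi$. The factor $N$ comes from $q\le N\pi$.

We also use standard facts about exponential tilting \cite{miller}. For a function $f$ on the states, let $W_s=\sum_{k\le s}f_{X_k}$. Let $e^{\psi(\theta)}$ be the Perron root of the matrix $(p_{xy}e^{\theta f_y})$, and $v_\theta$ its normalized positive right eigenvector. Both are analytic in $\theta$. The \emph{tilted chain} has the same initial distribution and transition probabilities
\[
p^\theta_{xy}=p_{xy}e^{\theta f_y-\psi(\theta)}v_\theta(y)/v_\theta(x).
\]
Under it, $f$ has stationary mean $\psi'(\theta)$. The likelihood ratio $M^\theta_s$ of the first $s$ states, tilted against original, is a mean one martingale under the original law. By telescoping,
\begin{equation}\label{lr}
c\,e^{\theta W_s-s\psi(\theta)}\le M^\theta_s\le Ce^{\theta W_s-s\psi(\theta)}
\end{equation}
uniformly for $\theta$ in a compact set. In particular $\psi(\theta)=\lim_ss^{-1}\ln Ee^{\theta W_s}$.

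\section{An Index Policy and Its Regret Analysis}\label{sec:policy}

For $0\le x<m<1$, let $\gamma=\gamma(x,m)$ be the root in $(0,1]$ of
\begin{equation}\label{gamma}
\frac{1-\gamma}{\gamma^2}=\frac{1-\epsilon}{\epsilon^2}\cdot\frac{x(1-x)}{m(1-m)} .
\end{equation}
With the convention $0\ln0=0$, define
\begin{equation}\label{d}
d_\epsilon(x,m)=(1-x)\ln\frac{1-\gamma x}{1-\epsilon m}+x\ln\frac{1-\gamma(1-x)}{1-\epsilon(1-m)} .
\end{equation}
For $x\ge m$ put $d_\epsilon(x,m)=0$. This is the rate function of Le\'on and Perron, after whom we name the policy. For $\epsilon=1$, (\ref{d}) is the Bernoulli relative entropy.

\begin{framed}
\noindent\textbf{LP-UCB} (parameter $\epsilon\in(0,1]$)\\
At times $t=1,\dots,K$, play arm $t$.\\
At each time $t>K$, with $s_i=T^i(t-1)$, play an arm that maximizes
\[
g^i_t=\sup\{m\in(0,1):\ s_i\,d_\epsilon(\bar r^i(s_i),m)\le\ln t\}.
\]
\end{framed}

Let $Q_{\epsilon,m}$ be the chain on $\{0,1\}$ with rewards $0,1$ that moves from $0$ to $1$ with probability $\epsilon m$ and from $1$ to $0$ with probability $\epsilon(1-m)$. It has mean $m$ and gap $\epsilon$. Let $\rho_m(\theta)$ be the Perron root of $Q_{\epsilon,m}\,\mathrm{diag}(1,e^{-\theta})$. For a matrix $P$ with invariant distribution $\pi$, write $I(P,Q)=\sum_{a,b}\pi_ap_{ab}\ln(p_{ab}/q_{ab})$.

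\begin{lemma}\label{lem:d}
\begin{enumerate}
\item[(a)] For $x\in[0,1]$, $d_\epsilon(x,m)=\sup_{\theta\ge0}\{-\theta x-\ln\rho_m(\theta)\}$. For $0<x<m$, it also equals $I(Q_{\gamma,x},Q_{\epsilon,m})$.
\item[(b)] $d_\epsilon$ is convex and nonincreasing in $x$, convex and nondecreasing in $m$, and smooth on $0<x<m<1$.
\item[(c)] $(m-x)_+^2/L_\epsilon\le d_\epsilon(x,m)\le-\ln(1-\epsilon m)$.
\item[(d)] If $0<y<m$ and $D>d_\epsilon(y,m)$, the stationary chain $Q_{\epsilon,m}$ satisfies $P(\bar r(s)\le y)\ge ce^{-sD}$ for all $s\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $Q=Q_{\epsilon,m}$, and let $Q^\theta$ be its tilt with $f=-r$. For every stochastic matrix $P$ leaving $(1-x,x)$ invariant, the eigenvector terms cancel and
\begin{equation}\label{pyth}
I(P,Q)=I(P,Q^\theta)-\theta x-\ln\rho_m(\theta).
\end{equation}
Let $0<x<m$ and $P=Q_{\gamma,x}$. The ratio $p_{00}p_{11}/(p_{01}p_{10})$ equals $1+(1-\gamma)/(\gamma^2x(1-x))$. By (\ref{gamma}), it equals the corresponding ratio for $Q$.

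Put $\rho=q_{00}/p_{00}$ and $e^{-\theta}=\rho p_{11}/q_{11}$. Then $p_{ab}=q_{ab}e^{-\theta b}v_b/(\rho v_a)$ holds for $a=b$. We choose $v_1/v_0$ so that it holds for $(a,b)=(0,1)$, and equality of the ratios gives it for $(1,0)$. As $P$ is stochastic, $\rho=\rho_m(\theta)$ and $P=Q^\theta$. Also $-\theta x-\ln\rho$ equals (\ref{d}). Hence (\ref{pyth}) yields
\begin{equation}\label{dual}
d_\epsilon(x,m)=I(Q_{\gamma,x},Q)=\min_PI(P,Q)=\max_{\theta\in\mathbb R}\{-\theta x-\ln\rho_m(\theta)\}>0,
\end{equation}
where the minimum is over stochastic matrices leaving $(1-x,x)$ invariant.

Taking $P=Q$ in (\ref{pyth}) gives $-\ln\rho_m(\theta)\le\theta m$, so $-\theta x-\ln\rho_m(\theta)\le\theta(m-x)$. Thus the maximizer in (\ref{dual}) is positive, and the supremum in (a) is $0$ when $x\ge m$. For $x=0$, use $\rho_m(\theta)\downarrow1-\epsilon m$ as $\theta\to\infty$.

(b) The claims in $x$ follow from (a), and smoothness from (\ref{gamma}) and (\ref{d}). For fixed $x\in(0,1)$, $I(P,Q_{\epsilon,m})$ is jointly convex in $(P,m)$. Its minimum over $P$ is therefore convex in $m$. This minimum is nonnegative and vanishes at $m=x$, which gives the claims in $m$. The cases $x=0,1$ are immediate.

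(c) Lemma \ref{lem:hoef} gives $\ln\rho_m(\theta)\le-\theta m+L_\epsilon\theta^2/4$. Insert this in (a). The upper bound is $d_\epsilon(0,m)$.

(d) Choose $x\in(0,y)$ with $d_\epsilon(x,m)<D$, and let $\theta$ be the maximizer in (\ref{dual}). Choose $0<\delta\le y-x$ with $d_\epsilon(x,m)+\theta\delta\le D$. Under $Q^\theta$ the event $|\bar r(s)-x|\le\delta$ has probability tending to $1$, and on it $M^\theta_s\le Ce^{sD}$. This proves the bound for large $s$. For the remaining $s$, use $P(\bar r(s)=0)>0$.
\end{proof}

The next bound is from \cite{leon} in the reversible case; see \cite{fan} for the two-state comparison in general. We include a short proof.

\begin{lemma}\label{lem:chern}
If an arm has gap at least $\epsilon$, then $P(\bar r(s)\le x)\le Ne^{-sd_\epsilon(x,\mu)}$.
\end{lemma}

\begin{proof}
Fix $\theta\ge0$. Put $\rho=\rho_\mu(\theta)$, $\lambda=1-\epsilon$, $Z=e^{-\theta r}$ and $\phi(z)=\epsilon z/(\rho-\lambda z)$. Since $Q_{\epsilon,\mu}$ is $\lambda$ times the identity plus a matrix of rank one, its eigenvector equation gives $\rho>\lambda$ and $(1-\mu)\phi(1)+\mu\phi(e^{-\theta})=1$.

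The function $\phi$ is convex and increasing on $[0,1]$, so $r\mapsto\phi(e^{-\theta r})$ is convex. Hence $\pi(\phi(Z))\le1$. Jensen's inequality then gives $\phi(\pi(Z))\le1$, that is, $\pi(Z)\le\rho$.

Let $A=Z^{1/2}PZ^{1/2}$. For real $v$, (\ref{gap}) and the Cauchy--Schwarz inequality give
\[
\langle v,Av\rangle\le\lambda\pi(Zv^2)+\epsilon\,\pi(Z^{1/2}v)^2
\le\lambda\pi(Zv^2)+\pi(\phi(Z))\,\pi\big((\rho-\lambda Z)v^2\big)\le\rho\,\pi(v^2).
\]
Since $A$ has nonnegative entries, $|\langle v,Av\rangle|\le\langle|v|,A|v|\rangle$ for complex $v$. So the numerical radius $w(A)=\sup_{\|v\|=1}|\langle v,Av\rangle|$ is at most $\rho$. Berger's power inequality $w(A^k)\le w(A)^k$ \cite{pearcy} now gives
\[
E_\pi e^{-\theta s\bar r(s)}=\langle Z^{1/2},A^{s-1}Z^{1/2}\rangle\le\rho^{s-1}\pi(Z)\le\rho^s .
\]
Markov's inequality, $q\le N\pi$ and Lemma \ref{lem:d}(a) finish the proof.
\end{proof}

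We next count the plays of a suboptimal arm, for LP-UCB and UCB together. For LP-UCB let $d=d_\epsilon$ and $L_0=L_\epsilon$. For UCB, whose index is $\bar r(s)+\sqrt{L\ln t/s}$, let $d(x,m)=(m-x)_+^2/L$ and $L_0=L$. In both cases the index $g$ at time $t$ of an arm with $s$ earlier plays satisfies, for $m\in(0,1)$,
\begin{equation}\label{index}
g\ge m\iff s\,d(\bar r(s),m)\le\ln t,\qquad\quad 0\le g-\bar r(s)\le\sqrt{L_0\ln t/s}.
\end{equation}
Define $V^j(m)=\sup_{s\ge1}s\,d(\bar r^j(s),m)$. The index of arm $j$ can be below $m$ at time $t$ only if $V^j(m)>\ln t$.

Let $\eta_t=t^{-1/4}$. Let $G_t$ be the event that $|\bar r^j(s)-\mu^j|\le\eta_t/2$ for all $j$ and all $s\ge t/(4K)$. Lemma \ref{lem:hoef} gives $P(G_t^c)=O(e^{-c\sqrt t})$. For large $t$, (\ref{index}) implies the following.
\begin{quote}
$(*)$ On $G_t$, at any time up to $t$, an arm $j$ with at least $t/(4K)$ earlier plays has its index in $(\mu^j-\eta_t,\mu^j+\eta_t)$.
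\end{quote}

\begin{lemma}\label{lem:count}
Under either policy, let $i\notin\Opt$ and $d_i=d(\mu^i,\mu^*)$. For $t$ at least a large constant $t_0$, put
\[
p_t=\prod_{j\in\Opt}P\Big(V^j(\mu^\circ+\eta_t)>\ln\frac t{2K}\Big).
\]
Then
\begin{align}
E[T^i(n)]&\le\frac{\ln n}{d_i}+\sum_{t_0\le t\le n}p_t+O(1),\label{up}\\
E\big[\min(T^i(n),\lceil\ln^2n\rceil)\big]&\ge\frac{\ln n}{d_i}-O(1).\label{low}
\end{align}
\end{lemma}

\begin{proof}
We use first passage arguments in the style of nonlinear renewal theory \cite{siegmund}. Fix a compact interval $J\subset(0,\mu^*)$ with $\mu^i$ in its interior, and let $a=\partial_xd(\mu^i,\mu^*)$. By Lemma \ref{lem:hoef}, $P(\bar r^i(s)\notin J)\le Ce^{-cs}$.

\emph{Upper bound.} Call $t\ge t_0$ bad if every optimal arm has index below $\mu^*-\eta_t$ at time $t$. Suppose that $t$ is bad and $G_t$ holds. By $(*)$, each optimal arm has fewer than $t/(4K)$ plays. The arm played most often before $t$ has at least $t/(2K)$ plays, so it is suboptimal. Its last play was at a time $t'\ge t/(2K)$, and by $(*)$ its index was then below $\mu^\circ+\eta_t$. So were the indices of all optimal arms. Independence of the arms gives $P(t\text{ is bad})\le p_t+P(G_t^c)$.

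Now suppose that arm $i$ is played at a time $t\in[t_0,n]$ that is not bad. With $s=T^i(t-1)$ and $x=\bar r^i(s)$, we have $s\,d(x,\mu^*-\eta_t)\le\ln t$. Different plays have different $s$, so the plays with $x\notin J$ contribute $O(1)$ in expectation.

For $x\in J$, smoothness and positivity give $d(x,\mu^*)\le(1+C\eta_t)\,d(x,\mu^*-\eta_t)$. Since $\eta_t\ln t$ is bounded, convexity in $x$ yields
\[
Y_s:=sd_i+a\Sigma^i_s\le s\,d(x,\mu^*)\le u:=\ln n+C .
\]
It remains to count the $s$ with $Y_s\le u$. Let $\sigma$ be the first $s$ with $Y_s>u$. It has finite mean by Lemma \ref{lem:hoef}. The increments of $Y$ are bounded, so $Y_\sigma\le u+C$, and Lemma \ref{lem:wald} gives $d_iE\sigma\le\ln n+O(1)$. By the strong Markov property and Lemma \ref{lem:hoef}, $P(Y_{\sigma+k}\le Y_\sigma)\le Ce^{-ck}$. So the $s>\sigma$ contribute $O(1)$, which proves (\ref{up}).

\emph{Lower bound.} Let $n$ be large and $m=\mu^*+\eta_n$. Now let $\sigma$ be the first $s$ with $s\,d(\bar r^i(s),m)>\ln(n/K)$. Consider the last play of the arm played most often up to time $n$. It occurs at a time at least $n/K$. On $G_n$, by $(*)$, the index of that arm is then below $m$, and hence so is the index of arm $i$. Therefore $T^i(n)\ge\sigma$ on $G_n$.

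Since $d(\cdot,m)$ is bounded uniformly for large $n$, we have $\sigma\ge c\ln n$. For $s\ge C\ln n$, the event $\sigma>s$ forces $\bar r^i(s)\notin J$. Hence $E\sigma=O(\ln n)$ and $E(\sigma-\ln^2n)_+=O(1)$. The left side of (\ref{low}) is therefore at least $E\sigma-O(1)$.

Taylor's formula on $J$ and boundedness outside $J$ give, for all $x\in[0,1]$,
\[
d(x,m)\le d_i+a(x-\mu^i)+C(x-\mu^i)^2+C\eta_n .
\]
Put $x=\bar r^i(\sigma)$, multiply by $\sigma$ and take expectations. By Lemma \ref{lem:wald},
\[
\ln\frac nK\le d_iE\sigma+|a|H^i+\frac{C\,E[(\Sigma^i_\sigma)^2]}{c\ln n}+C\eta_nE\sigma=d_iE\sigma+O(1).
\]
This proves (\ref{low}).
\end{proof}

We can now determine the regret of LP-UCB.

\begin{theorem}\label{thm:main}
Suppose that some optimal arm, denoted by $*$, has gap at least $\epsilon$. Then the regret of LP-UCB is
\begin{equation}\label{exact}
R(n)=\Gamma_\epsilon\ln n+O(1),\qquad\text{where}\quad\Gamma_\epsilon=\sum_{i\notin\Opt}\frac{\Delta^i}{d_\epsilon(\mu^i,\mu^*)}\le L_\epsilon\sum_{i\notin\Opt}\frac1{\Delta^i}.
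\end{equation}
Moreover, for every $n$ and every choice of $\delta_i\in(0,\Delta^i/2)$,
\begin{equation}\label{finite}
R(n)\le\sum_{i\notin\Opt}\frac{\Delta^i\ln n}{d_\epsilon(\mu^i+\delta_i,\mu^*-\delta_i)}+\sum_{i\notin\Opt}\Delta^iC^i+\sum_iH^i,
\end{equation}
where
\[
C^i=1+\frac{N^iL_{\epsilon^i}}{\delta_i^2}+\frac{2N^*L_\epsilon}{\delta_i^2}\Big(1+\ln\Big(1+\frac{L_\epsilon}{\delta_i^2}\Big)\Big).
\]
\end{theorem}

\begin{proof}
Let $0<\delta<\mu^*$, $m=\mu^*-\delta$ and $b=\delta^2/L_\epsilon$. We first show that
\begin{equation}\label{stuck}
E\big[e^{V^*(m)};\,V^*(m)>0\big]\le\frac{2N^*}b\Big(1+\ln\Big(1+\frac1b\Big)\Big).
\end{equation}
Fix $s$, and put $x=\bar r^*(s)$ and $Y=s\,d_\epsilon(x,\mu^*)$. By Lemma \ref{lem:chern} and monotonicity in $x$, $P(Y\ge y)\le N^*e^{-y}$ for $y>0$.

Suppose that $x<m$. Lemma \ref{lem:d}(c) gives $Y\ge sb$ and $\mu^*-x\le\sqrt{L_\epsilon Y/s}$. Convexity of $d_\epsilon$ in its second argument then gives
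\[
s\,d_\epsilon(x,m)\le\Big(1-\frac\delta{\mu^*-x}\Big)Y\le Y-\sqrt{sbY}.
\]
The function $y\mapsto e^{y-\sqrt{sby}}\,\mathbf 1\{y\ge sb\}$ is nondecreasing. Comparing $Y$ with an exponential variable, we get
\[
E\big[e^{sd_\epsilon(x,m)};\,x<m\big]\le N^*\int_{sb}^\infty e^{-\sqrt{sby}}\,dy=2N^*e^{-sb}\Big(1+\frac1{sb}\Big).
\]
Sum over $s$, using $\sum_se^{-sb}\le1/b$ and $\sum_se^{-sb}/s\le\ln(1+1/b)$. This proves (\ref{stuck}).

To prove (\ref{exact}), choose $m\in(\mu^\circ,\mu^*)$. For large $t$ we have $p_t\le P(e^{V^*(m)}>t/(2K))$, which is summable by (\ref{stuck}). Lemmas \ref{lem:count} and \ref{lem:wald} give the equality, and Lemma \ref{lem:d}(c) gives the bound on $\Gamma_\epsilon$.

To prove (\ref{finite}), fix $i\notin\Opt$ and take $\delta=\delta_i$. The expected number of times at which arm $*$ has index below $m$ is at most the left side of (\ref{stuck}). If arm $i$ is played at any other time $t\in(K,n]$, then $s=T^i(t-1)$ satisfies $s\,d_\epsilon(\bar r^i(s),m)\le\ln n$. So either $s\le\ln n/d_\epsilon(\mu^i+\delta,m)$ or $\bar r^i(s)>\mu^i+\delta$. By Lemma \ref{lem:hoef}, the expected number of $s$ of the second kind is at most $N^iL_{\epsilon^i}/\delta^2$. Add the initial play and apply Lemma \ref{lem:wald}.
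\end{proof}

\section{Lower Bounds on the Regret}\label{sec:lower}

A policy is \emph{uniformly good} on a class of problems if $R(n)=o(n^a)$ for every $a>0$ and every problem in the class. Let $\mathcal B_\epsilon$ be the class of problems with $K$ two-state arms, positive transition probabilities and an optimal arm of gap at least $\epsilon$. Let $\mathcal A_\epsilon\subset\mathcal B_\epsilon$ be the subclass in which every arm has gap at least $\epsilon$. All these arms are reversible and aperiodic.

A \emph{sample mean index policy} plays each arm once, and thereafter plays an arm maximizing $g^i(t,s_i,\bar r^i(s_i))$, where $s_i=T^i(t-1)$. We require that each $g^i(t,s,y)$ be nondecreasing in $t$ and in $y$, that $g^i(t,s,y)\ge y$, and that
\[
\lim_{t\to\infty}\ \max_{t/(2K)\le s<t}g^i(t,s,y)=y\quad\text{for every }y .
\]
UCB and LP-UCB satisfy these conditions, and LP-UCB is uniformly good on $\mathcal B_\epsilon$.

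\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] A sample mean index policy that is uniformly good on $\mathcal A_\epsilon$ satisfies $\liminf_nR(n)/\ln n\ge\Gamma_\epsilon$ on every problem.
\item[(b)] For any means $\mu^1,\dots,\mu^K\in(0,1)$, not all equal, there is a problem in $\mathcal B_\epsilon$ with these means on which every policy that is uniformly good on $\mathcal B_\epsilon$ satisfies $\liminf_nR(n)/\ln n\ge\Gamma_\epsilon$. If $\mu^\circ+\mu^*\le1$, the same holds with $\mathcal A_\epsilon$ in place of $\mathcal B_\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $i\notin\Opt$, numbers $0<y<\mu^i$ and $\mu^*<m<m'<1$, and $D>d_\epsilon(y,m')$. Consider an auxiliary problem in $\mathcal A_\epsilon$ in which arm $i$ is the stationary chain $Q_{\epsilon,m'}$ and every other arm pays $m$ in both states. Denote its law by $P'$ and its regret by $R'$. In this problem the other arms always have index at least $m$.

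Suppose that $g^i(t,s,x)<m$ for some $s\le t/2$. On the event $\bar r^i(s)\le x$, monotonicity shows that arm $i$ is played at most $s$ times up to time $t$. By Lemma \ref{lem:wald},
\[
(m'-m)\,\frac t2\,P'(\bar r^i(s)\le x)\le R'(t)+C\le t^{o(1)} .
\]
Taking $x=0$, and then taking $x=y$ and using Lemma \ref{lem:d}(d), we obtain two properties of the function $g^i$:
\begin{enumerate}
\item[(i)] for each fixed $s$, $g^i(t,s,0)\ge m$ for all large $t$;
\item[(ii)] $g^i(t,s,y)<m$ implies $s\ge(1-o(1))\ln t/D$ as $t\to\infty$.
\end{enumerate}
Property (ii) is trivial when $s>t/2$.

Return to the given problem, and fix a sample path on which $\bar r^j(s)\to\mu^j$ for all $j$. Let $t\in[n/K,n]$ be the time of the last play of the arm played most often up to $n$. For large $n$, this arm then has at least $t/(2K)$ earlier plays and sample mean at most $(\mu^*+m)/2$. Its index is therefore below $m$. Hence $g^i(t,s,\bar r^i(s))<m$, where $s=T^i(t-1)$.

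By (i), $s\to\infty$ as $n\to\infty$. So $\bar r^i(s)\ge y$ for large $n$, and (ii) gives $T^i(n)\ge(1-o(1))\ln n/D$. This holds almost surely, and Fatou's lemma yields $\liminf_nE[T^i(n)]/\ln n\ge1/D$. Let $D\downarrow d_\epsilon(y,m')$, $y\uparrow\mu^i$ and $m'\downarrow\mu^*$, and apply Lemma \ref{lem:wald}.

(b) Let the optimal arms be $Q_{\epsilon,\mu^*}$, and let arm $i\notin\Opt$ be $P^i=Q_{\gamma_i,\mu^i}$ with $\gamma_i=\gamma(\mu^i,\mu^*)$. All initial distributions are uniform. We use the change of measure of \cite{lai,anantharam}.

Fix $i\notin\Opt$ and $m\in(\mu^*,1)$, and let $P'$ be the law when $P^i$ is replaced by $Q_{\epsilon,m}$. Both problems are in $\mathcal B_\epsilon$. Let $\kappa_a\ge0$ be the relative entropy between row $a$ of $P^i$ and row $a$ of $Q_{\epsilon,m}$. By the chain rule and Lemma \ref{lem:wald}, the relative entropy between the two laws of the history up to time $n$ is at most
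\[
E\sum_{k\le T^i(n)}\kappa_{X^i_k}\le I(P^i,Q_{\epsilon,m})\,E[T^i(n)]+C .
\]
Let $A=\{T^i(n)\le n/2\}$. Uniform goodness gives $P(A)\to1$ and $P'(A)\le n^{-1+o(1)}$. By data processing, the same relative entropy is at least
\[
P(A)\ln\frac1{P'(A)}-\ln2\ge(1-o(1))\ln n .
\]
As $m\downarrow\mu^*$, $I(P^i,Q_{\epsilon,m})\to d_\epsilon(\mu^i,\mu^*)$ by Lemma \ref{lem:d}(a). Lemma \ref{lem:wald} now gives the bound.

If $\mu^\circ+\mu^*\le1$, then $\mu^i(1-\mu^i)\le\mu^*(1-\mu^*)$, so $\gamma_i\ge\epsilon$ by (\ref{gamma}). All the problems used are then in $\mathcal A_\epsilon$.
\end{proof}

\section{The UCB Policy and Its Exact Regret}\label{sec:ucb}

For an optimal arm $j$, let $\psi^j$ be the function of Section \ref{sec:problem} with $f=\mu^\circ-r^j$. Thus $W_s=s(\mu^\circ-\bar r^j(s))$. Put
\[
\ell^j=\sup_{\theta>0}\frac{4\psi^j(\theta)}{\theta^2},\qquad F^j(\theta)=\frac{\ell^j\theta^2}4-\psi^j(\theta).
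\]
We have $\psi^j(0)=0$, $(\psi^j)'(0)<0$ and $|\psi^j(\theta)|\le|\theta|$. Hence $0\le\ell^j<\infty$.

If $\ell^j>0$, the supremum is attained. The analytic function $F^j$ is then nonnegative on $(0,\infty)$ and positive near both ends. So it has a finite nonempty set of zeros there, each of even order. Let $2k^j$ be the largest order, and put $\beta^j=\frac12-\frac1{2k^j}$. Define
\[
L^*=\Big(\sum_{j\in\Opt}\frac1{\ell^j}\Big)^{-1},\qquad\beta=\sum_{j\in\Opt}\beta^j,
\]
with $L^*=0$ if some $\ell^j=0$. Note that $\beta=0$ when all the zeros are double.

We need a boundary crossing estimate, which we prove by the tilting method of sequential analysis \cite{siegmund}.

\begin{lemma}\label{lem:cross}
Fix an optimal arm. If $\ell^j>0$, then as $u\to\infty$ both
\[
P(\exists s\ge1:\ W_s>\sqrt{su})\quad\text{and}\quad P(\exists s\ge1:\ W_s>\sqrt{su}-1)
\]
are $\Theta(u^{\beta^j}e^{-u/\ell^j})$. If $\ell^j=0$, both are $O(e^{-au})$ for every $a>0$.
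\end{lemma}

\begin{proof}
We drop the superscript on $\ell,\psi,F,k$, and first assume $\ell>0$.

\emph{Upper bound.} Let $u\ge1$. If $W_s>\sqrt{su}-1$, then $W_s>0$. Also $s\ge u/4$, because $W_s\le s$. Lemma \ref{lem:hoef} gives $P(W_s>0)\le Ce^{-cs}$. So for a large constant $B$, the values $s>Bu$ contribute $O(e^{-u/\ell})$.

For $u/4\le s\le Bu$, the number $\theta_s=(2/\ell)\sqrt{u/s}$ lies in a fixed compact interval $J\subset(0,\infty)$. Take a grid of spacing $u^{-1/2}$ in $J$, and a grid point $\theta$ within $u^{-1/2}$ of $\theta_s$. Completing the square shows that $W_s>\sqrt{su}-1$ implies
\[
\theta W_s-s\psi(\theta)\ge\frac u\ell-\frac{s\ell}4(\theta-\theta_s)^2+sF(\theta)-\theta\ge\frac u\ell+\frac u4F(\theta)-C .
\]
By (\ref{lr}) and the maximal inequality for nonnegative martingales, the total probability for this range of $s$ is at most
\begin{equation}\label{grid}
Ce^{-u/\ell}\sum_{\theta\text{ in the grid}}e^{-uF(\theta)/4}.
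\end{equation}
On $J$, $F(\theta)$ is at least a constant times the $2k$th power of the distance from $\theta$ to the nearest positive zero. The sum is thus at most
\[
C\sum_{l\ge0}\exp\big(-cu(l/\sqrt u)^{2k}\big)=O(u^{\beta^j}).
\]
If $\ell=0$, the derivation of (\ref{grid}) works with any $\ell'>0$ in place of $\ell$, since it uses only $F\ge0$. It gives $O(\sqrt u\,e^{-u/\ell'})$, which proves the last claim.

\emph{Lower bound.} Let $\nu$ be the first $s$ with $W_s>\sqrt{su}$. Let $\theta_0>0$ be a zero of $F$ of order $2k$, and let $\theta\in[\theta_0,\theta_0+u^{-1/(2k)}]$. Then $F(\theta)=O(1/u)$. Since $\psi'(\theta_0)=\ell\theta_0/2>0$, the tilted drift $w=\psi'(\theta)$ lies in $[c,1]$ for large $u$.

Apply Lemma \ref{lem:wald} to the tilted chain; its constant $H$ is continuous in $\theta$. By Kolmogorov's inequality, with tilted probability at least $1/2$,
\[
|W_s-sw|\le C\sqrt u\quad\text{for all }s\le2u/w^2 .
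\]
No crossing is possible for $s\le u$. For $s>u$,
\[
sw-\sqrt{su}=\Big(s-\frac u{w^2}\Big)\frac{w^2}{w+\sqrt{u/s}},
\]
and the last factor is at least $w^2/2$. Hence, with tilted probability at least $1/2$, $\nu$ lies in the window $\{s:|s-u/w^2|\le C'\sqrt u\}$. Here $C'$ does not depend on $\theta$ or $u$.

Since $W_\nu\le\sqrt{\nu u}+1$ and $4\psi(\theta)/\theta^2=\ell-O(1/u)$, we have
\[
\theta W_\nu-\nu\psi(\theta)\le\theta+\frac{\theta^2u}{4\psi(\theta)}\le\frac u\ell+C .
\]
By (\ref{lr}), under the original law $\nu$ lies in the window with probability at least $ce^{-u/\ell}$. This suffices if $k=1$.

If $k\ge2$, then $\psi''(\theta_0)=\ell/2>0$. As $\theta$ varies, the center $u/w^2$ sweeps an interval of length at least $cu^{1-1/(2k)}$. We can thus choose at least $cu^{\beta^j}$ disjoint windows and add their probabilities.
\end{proof}

\begin{theorem}\label{thm:ucb}
For every problem and every $L>0$, the regret of UCB satisfies, as $n\to\infty$,
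\[
R(n)-L\sum_{i\notin\Opt}\frac{\ln n}{\Delta^i}=
\begin{cases}
O(1),&L>L^*,\\
\Theta\big((\ln n)^{1+\beta}\big),&L=L^*,\\
\Theta\big(n^{1-L/L^*}(\ln n)^\beta\big),&L<L^*,
\end{cases}
\]
where the $\Theta$ terms are positive. If some optimal arm has gap at least $\epsilon$, then $L^*<L_\epsilon$. For each $L<L_\epsilon$, some problem in $\mathcal A_\epsilon$ has $L^*>L$.
\end{theorem}

\begin{proof}
Put $\varphi(t)=t^{-L/L^*}(\ln t)^\beta$, or $\varphi(t)=t^{-2}$ if $L^*=0$. The sum $\Phi(n)=\sum_{2\le t\le n}\varphi(t)$ has the orders listed in the three cases. For UCB and $v>0$, the event $V^j(m)>v$ says that $s(m-\bar r^j(s))>\sqrt{sLv}$ for some $s$.

\emph{Upper bound.} Let $u=L\ln(t/(2K))$. The $j$th event in the definition of $p_t$ says that $W_s+s\eta_t>\sqrt{su}$ for some $s$. If $s\le t^{1/4}$, this implies $W_s>\sqrt{su}-1$. In any case it implies $\bar r^j(s)<\mu^\circ+\eta_t$, so by Lemma \ref{lem:hoef} the values $s>t^{1/4}$ contribute $O(e^{-ct^{1/4}})$. Lemma \ref{lem:cross} now gives $p_t=O(\varphi(t))$.

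Lemmas \ref{lem:count} and \ref{lem:wald} then show that the difference in the theorem lies between $-C$ and $C(1+\Phi(n))$. This settles the case $L>L^*$.

\emph{Lower bound for $L\le L^*$.} Fix an arm $i$ with mean $\mu^\circ$. By Lemma \ref{lem:wald}, Azuma's maximal inequality on dyadic blocks and the Borel--Cantelli lemma, $(\Sigma^i_s)^2/s=O(\ln\ln s)$ almost surely. So for some constant $t_1>K$, the event
\[
A=\big\{s(\bar r^i(s)-\mu^\circ)^2\le L\ln t'\ \text{ for all }t'\ge t_1\text{ and }s\le t'\big\}
\]
has probability at least $1/2$. On $A$, arm $i$ has index at least $\mu^\circ$ from time $t_1$ on.

Let $B_t$ be the event that $V^j(\mu^\circ)>\ln t$ for all $j\in\Opt$. It is independent of $A$, and $P(B_t)\ge c\varphi(t)$ for large $t$ by Lemma \ref{lem:cross}. On $A\cap B_t\cap G_t$, each optimal arm $j$ has a sample size $s_j$ with
\[
s_j\big(\mu^\circ-\bar r^j(s_j)\big)_+^2>L\ln t .
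\]
For large $t$ this forces $s_j>L\ln t\ge t_1$, and $G_t$ forces $s_j<t/(4K)$. Once arm $j$ has $s_j$ plays, its index stays below $\mu^\circ$ up to time $t$, so it is not played again by then.

Let $U(t)$ be the number of suboptimal plays up to time $t$. We have shown that, for large $t$,
\[
P(U(t)\ge t/2)\ge\tfrac12P(B_t)-P(G_t^c)\ge c\varphi(t).
\]
With $b=\lceil\ln^2n\rceil$ and $n$ large, it follows that
\[
\sum_{i\notin\Opt}E(T^i(n)-b)_+\ge E(U(n)-Kb)_+\ge\sum_{Kb<l\le n/2}P(U(2l)\ge l)\ge c\,\Phi(n).
\]
Write $T^i(n)=\min(T^i(n),b)+(T^i(n)-b)_+$, and apply (\ref{low}) and Lemma \ref{lem:wald}. The difference in the theorem is then at least $c\Phi(n)-C$.

\emph{Comparison with $L_\epsilon$.} Let $\Delta=\mu^*-\mu^\circ$. If the optimal arm $j$ has gap at least $\epsilon$, Lemma \ref{lem:hoef} gives $4\psi^j(\theta)/\theta^2\le L_\epsilon-4\Delta/\theta$. The supremum $\ell^j$ is zero or attained, so $L^*\le\ell^j<L_\epsilon$.

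Conversely, take one arm $Q_{\epsilon,1/2}$ and let all the others be $Q_{\epsilon,1/2-\Delta}$. The number $y=e^{\theta/2}\rho_{1/2}(\theta)$ is the larger root of
\[
y^2-(2-\epsilon)\cosh(\theta/2)\,y+1-\epsilon=0 .
\]
Hence $\ln y=L_\epsilon\theta^2/4+O(\theta^4)$ as $\theta\to0$, and $\psi(\theta)=\ln y-\theta\Delta$. Given $L<L_\epsilon$, choose first $\theta$ and then $\Delta$ small enough that $4\psi(\theta)/\theta^2>L$.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorem \ref{thm:ucb} replaces the sufficient condition $L\ge90S_{\max}^2r_{\max}^2/\epsilon$ by $L\ge L_\epsilon$, which is necessary and sufficient for logarithmic regret on all problems with gap at least $\epsilon$. It also replaces the factor $4L$ in (\ref{old}) by the true value $L$.

The best coefficient UCB can reach with that guarantee is therefore $L_\epsilon\sum_i1/\Delta^i$. LP-UCB never has a larger one, and the gain is unbounded. For example, if $K=2$ and $\mu^\circ=\mu^*/2\to0$, then $d_\epsilon(\mu^\circ,\mu^*)$ is of order $\mu^*$. So $\Gamma_\epsilon$ stays bounded while the UCB coefficient diverges.

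On the basis of simulations, \cite{tekin} suggests that UCB has logarithmic regret for every $L$ when the arms have two states. Since $L_\epsilon\to\infty$ as $\epsilon\to0$, Theorem \ref{thm:ucb} shows that no $L$ has this property. In fact no sample mean index policy has it. Such a policy would be uniformly good on every $\mathcal A_\epsilon$, and $\Gamma_\epsilon\to\infty$ as $\epsilon\to0$ by Lemma \ref{lem:d}(c). This contradicts Theorem \ref{thm:lower}(a).

The optimality of LP-UCB has limits. A policy that uses observed transitions may do better on a particular problem. If all arms are known to have gap at least $\epsilon$ and $\mu^\circ+\mu^*>1$, we prove optimality only among sample mean index policies. Finally, LP-UCB takes no advantage of gaps larger than $1$, although the threshold $L^*$ for UCB is exact for such arms too.

\section{An Example}\label{sec:ex}

Table \ref{tab} lists the two-state arms of scenario S.2 in \cite{tekin}, with rewards shifted from $\{1,2\}$ to $\{0,1\}$. Arm 3 is optimal, and we take $\epsilon=0.853$, which is its gap. The numbers below are rounded evaluations of the formulas above.

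\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
arm&$p_{01},\ p_{10}$&$\mu^i$&$d_\epsilon(\mu^i,\mu^*)$&$I(P^i,P^3)$\\\hline
1&.0001, .9975&.0001&.4191&.4191\\
2&.0010, .9900&.0010&.4130&.4130\\
3&.3430, .5100&.4021&--&--\\
4&.1250, .7500&.1429&.1235&.1240\\
5&.0270, .9100&.0288&.3148&.3152\\\hline
\end{tabular}
\caption{The arms and their divergences from the best arm.}\label{tab}
\end{table}

The bound reported in \cite{tekin} has coefficient $39846$. UCB with $L=L_\epsilon\approx0.672$ has exact coefficient $7.74$, and LP-UCB has $\Gamma_\epsilon\approx5.22$. The constant $\sum_{i\ne3}\Delta^i/I(P^i,P^3)$ of \cite{anantharam}, which presumes a known parametric family, evaluates to $5.20$ from the table. (The value printed in \cite{tekin} is $4.406$, which we could not reproduce.) On this problem, knowing only the gap costs less than one percent.

The threshold for UCB is $L^*\approx0.0487$. The choice $L=0.05$ simulated in \cite{tekin} lies just above it, so its regret is about $0.576\ln n$ plus a bounded term. It stays below the constant of \cite{anantharam} even in the limit. This is possible because that policy is not uniformly good.

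To see the failure, replace arm 4 by the member $(p_{01},p_{10})=(.216,.64)$ of the same parametric family, so that $\mu^\circ>0.252$. For the best arm, $\psi(\theta)\ge\theta\mu^\circ+\ln p_{00}$ with $p_{00}=0.657$. Hence $L^*\ge(\mu^\circ)^2/\ln(1/0.657)>0.15$. By Theorem \ref{thm:ucb}, the regret with $L=0.05$ then grows faster than $n^{2/3}$.

\section{Conclusion}\label{sec:conc}

For rested Markovian arms with a known lower bound on the gap of a best arm, we found the smallest regret coefficient available to sample mean index policies. LP-UCB attains it with a bounded remainder, and no uniformly good policy improves on it in the worst case over chains with given means. We also found the regret of UCB for every exploration constant, including the threshold that separates logarithmic from polynomial regret.

\end{document}
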